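# Fair Regression: Entire Frontiers and Merging-based Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions for fair regression compute one point of the fairness–accuracy frontier at a time, and each new point requires new training. We show that a small library of trained models can replace this retraining. Suppose there are $k$ protected groups and an arbitrary learner has been run on $T$ randomly drawn tradeoffs. We give a polynomial-time rule that merges the $T$ predictions into a prediction for a fresh tradeoff, using no data and no further training. Its expected cost is within $\widetilde O(\sqrt k/T)$ of the cost of retraining, and this rate is optimal up to logarithms. We then prove that every model class contains $\widetilde O(k/\varepsilon)$ models whose predictions generate its entire frontier to accuracy $\varepsilon$, under statistical parity and bounded group loss simultaneously. Randomized mixtures, the output of existing reductions, can require $e^{\Omega(k)}$ models for either task. The upper bounds allow real-valued labels and non-convex Lipschitz losses, and they do not use the protected attribute at prediction time.

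## 1. Introduction

An organization that deploys a risk score rarely knows in advance how it wants to balance accuracy against fairness. It needs to compare the available options, and its choice may change over time. The object of interest is therefore the whole fairness–accuracy frontier.

Agarwal, Dudík and Wu (2019) showed how to compute a point on this frontier by repeatedly calling a standard learner, extending the reduction of Agarwal et al. (2018) to real-valued scores. To trace the frontier, they rerun the reduction for many values of the fairness slack, as do Diana et al. (2021). With one slack per group, the number of runs is exponential in the number $k$ of groups. This cannot be avoided by reusing models, as long as the output is a random choice among them (Theorem 5).

This paper asks how many models are needed when their predictions can be combined separately for each individual. We obtain three answers.

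- **A new tradeoff needs neither training nor data.** From models trained on $T$ random Lagrangians, we compute a prediction for a fresh Lagrangian whose expected cost is within $\widetilde O(\sqrt k/T)$ of retraining (Theorem 2). The guarantee holds for every individual, and hence for every test distribution. The loss function may also vary between tradeoffs.
- **The entire frontier has a small generating set.** For every class and distribution, $\widetilde O(k/\varepsilon)$ models suffice for all choices of slacks (Theorem 4). For most choices, $\widetilde O(\sqrt k/\varepsilon)$ suffice (Theorem 3).
- **The rate $\sqrt k/T$ is optimal**, even for combination rules that know the data distribution (Theorem 5).

The upper bounds follow from a leave-one-out inequality (Theorem 1). In the language of Le Cam (1964), it implies that among any $n$ experiments on $k$ states, the prior-weighted deficiencies of the other $n-1$ relative to the one left out sum to $\widetilde O(\sqrt k)$. The bound is only polylogarithmic in $n$.

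The closest line of work trains one predictor that can be post-processed for many objectives. It includes omnipredictors (Gopalan et al., 2022), their versions for constrained problems (Hu et al., 2023; Globus-Harris et al., 2023), and multiaccurate proxies for the protected attribute (Diana et al., 2022). These methods avoid the exponential dependence on $k$, and they give worst-case guarantees over objectives. They fit a learner sequentially to residuals on labeled data, and the potential argument behind them calls for on the order of $1/\varepsilon^2$ models or more. Our bounds scale as $1/\varepsilon$. Theorem 2 also uses only ordinary models, all trained in parallel.

The probing reduction of Langford and Zadrozny (2005) combines classifiers without data, for a one-parameter family of binary costs. Methods for merging multi-objective models (Ramé et al., 2023; Shi et al., 2024) have guarantees under quadratic objectives or exact optimality of the base models. Errors of order dimension over sample size, obtained from exchangeability, appear in conformal prediction (Gibbs et al., 2025). We are not aware of an earlier $1/T$ guarantee for merging arbitrary models under arbitrary Lipschitz costs.

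**Usage guidelines.** Theorem 2 controls a signed average over tradeoffs, so it does not certify any particular one. Theorems 3 and 4 concern individual fairness constraints, and their combination rules must be fitted to data. Theorem 4 bounds the size of a library and does not give an efficient way to find it. Its dependence on $k$ exceeds our lower bound by a factor of $\sqrt k$.

## 2. Problem Formulation

An example is a triple $(X,A,Y)$ with features $X\in\mathcal X$, protected attribute $A\in[k]$ and label $Y\in[0,1]$. Let $p_a=\mathbb P[A=a]$; empty groups are ignored. Predictions lie in a finite set $\mathcal U$. For regression, $\mathcal U$ is a grid in $[0,1]$, and none of our error bounds depends on its size. A predictor is a possibly randomized map from $\mathcal X$ to $\mathcal U$. We fix a class $\mathcal F$ of deterministic predictors and write $\Delta(\mathcal F)$ for its finite mixtures.

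A *cost* is a function $w:[k]\times[0,1]\times\mathcal U\to[-1,1]$ that is 1-Lipschitz in the label. Its dependence on the prediction is unrestricted. Let $\mathcal W$ be the set of all costs, and let
$$\mathrm{cost}_w(f)=\mathbb E[w(A,Y,f(X))].$$
We also fix a loss $\ell:[0,1]\times\mathcal U\to[0,1]$ that is 1-Lipschitz in the label.

**Example 1 (Reweighted groups).** The Lagrangians for bounded group loss are, after scaling, the costs $w(a,y,u)=W_a\,\ell(y,u)$ with $W_a\in[0,1]$.

**Example 2 (Parity penalties).** The Lagrangians for statistical parity are
$$\ell(y,u)+\sum_{z}\Big(\lambda_{a,z}/p_a-\sum_{a'}\lambda_{a',z}\Big)\mathbf 1\{u\ge z\}.$$
Scaled down to $[-1,1]$, they are costs. The dimension of this family grows with the grid.

### 2.1. Fairness Definitions

Let $\mathrm{loss}(f)=\mathbb E[\ell(Y,f(X))]$, and let $\mathrm{loss}_a(f)$ be the same expectation given $A=a$. Let
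$$\gamma_{a,z}(f)=\mathbb P[f(X)\ge z\mid A=a]-\mathbb P[f(X)\ge z].$$
A *request* $\zeta\in[0,1]^{2k}$ specifies, for each group, a slack for statistical parity (SP) and a bound for bounded group loss (BGL). Setting a coordinate to 1 removes that constraint. The violation in group $a$ is
$$\mathrm{viol}_a(f,\zeta)=\max\Big\{0,\ \max_z|\gamma_{a,z}(f)|-\zeta^{\rm SP}_a,\ \mathrm{loss}_a(f)-\zeta_a^{\rm BGL}\Big\}.$$
A request is *feasible* if some $Q\in\Delta(\mathcal F)$ has no violation. The infimum of $\mathrm{loss}(Q)$ over such $Q$ is $\mathrm{OPT}(\zeta)$, and the function $\mathrm{OPT}$ is the frontier.

**Definition 1.** A predictor $g$ *$\varepsilon$-serves* a feasible request $\zeta$ if
$$\mathrm{loss}(g)\le\mathrm{OPT}(\zeta)+\varepsilon\qquad\text{and}\qquad\sum_a p_a\,\mathrm{viol}_a(g,\zeta)\le\varepsilon .$$

### 2.2. Stacked Predictors

A *library* is a finite set $S\subseteq\mathcal F$. A predictor is *stacked on $S$* if it is a randomized function of $S(x)=(f(x))_{f\in S}$. Define
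$$d(g,f)=\sup_{w\in\mathcal W}\big(\mathrm{cost}_w(g)-\mathrm{cost}_w(f)\big),\qquad \mathrm{def}(f\mid S)=\min_{g\text{ stacked on }S}d(g,f).$$
Testing with signed losses and signed threshold indicators, chosen separately in each group, gives
$$|\mathrm{loss}(g)-\mathrm{loss}(f)|\le d(g,f),\qquad \sum_ap_a\,|\mathrm{viol}_a(g,\zeta)-\mathrm{viol}_a(f,\zeta)|\le3\,d(g,f).\tag{1}$$
Since $d$ is jointly convex,
$$\mathrm{def}(Q\mid S)\le\mathbb E_{f\sim Q}\,\mathrm{def}(f\mid S).\tag{2}$$

## 3. Supervised Learning Oracles

An *oracle* is any procedure that takes a cost $w$ and a training set and returns a predictor. For Example 1 it could be weighted risk minimization, and for Example 2 it could be the cost-sensitive classification oracle of Agarwal et al. (2019). We do not assume that it is optimal or that its output is continuous in $w$.

To build a library, we draw costs $w_1,\dots,w_T$ independently from any distribution and run the oracle on each, obtaining $f_1,\dots,f_T$. Let $w$ be a fresh draw, and let $f$ be the predictor that the oracle *would* return for it. The $T+1$ pairs of costs and predictors are exchangeable, even if all runs share one training set. This is the only property of the oracle that we use.

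## 4. Merging for a New Tradeoff

Our algorithm works at a single feature vector $x$. It sees $n=T+1\ge4$ costs, together with the predictions $b_t=f_t(x)$ for all indices but one. It must supply the missing prediction without knowing $a$ or $y$.

### 4.1. Discretization

Let $L=\lceil\log_2n\rceil$ and $N=2^L$. For $0\le j\le L$, let
$$\Omega_j=[k]\times\{0,2^{-j},2\cdot2^{-j},\dots,1\},\qquad\Omega=\Omega_L.$$
For a cost $w$ and a distribution $\pi$ on $\mathcal U$, define $w[\pi]\in\mathbb R^\Omega$ by
$$w[\pi](a,y)=\mathbb E_{u\sim\pi}\,w(a,y,u).$$
We identify a prediction with the point mass on it.

The algorithm takes an optional vector $\nu\in\mathbb R^\Omega$ with $\|\nu\|_1\le1$, and measures errors in the norm
$$\|v\|=\max\big\{\|v\|_\infty,\ \sqrt k\,|\langle\nu,v\rangle|\big\}.$$
We take $\nu=0$ except in the proof of Theorem 4.

### 4.2. Algorithm and Guarantees

The algorithm keeps a guess $\pi_t$ for every cost and reveals the known predictions in random batches. Each batch gives an unbiased estimate of the total error of the remaining guesses. The algorithm then moves those guesses so as to cancel half of the estimate.

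> **Algorithm 1: Merge**
>
> Input: costs $w_1,\dots,w_n$, index $s$, predictions $(b_t)_{t\ne s}$, vector $\nu$.
>
> 1. Set $P=[n]$, and let every $\pi_t$ be uniform on $\mathcal U$.
> 2. Repeat $L$ times:
>    - Put each $t\in P\setminus\{s\}$ into a new batch $B$ independently with probability $1/L$. Set $P\leftarrow P\setminus B$.
>    - Set $v=\sum_{t\in P}w_t[\pi_t]+\frac{L-1}{2}\sum_{t\in B}\big(w_t[b_t]-w_t[\pi_t]\big)$.
>    - Replace $(\pi_t)_{t\in P}$ by distributions minimizing $\big\|v-\sum_{t\in P}w_t[\pi_t]\big\|$. Break ties by a rule that does not depend on $s$.
> 3. Return a draw from $\pi_s$.

One prediction requires $L$ linear programs of size polynomial in $n$, $k$ and $|\mathcal U|$.

The estimate has noise of order $\sqrt n$. Noise that is passed on to the guesses does no harm, because it has mean zero. Bias arises only from the part that valid guesses cannot absorb. We show that this part has size $\widetilde O(\sqrt k)$, because the noise points in directions in which the remaining guesses have room to move.

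Let $\Gamma_n=C\ln^3n\,\sqrt{\ln(kn)}$, where $C$ is a sufficiently large absolute constant. The notation $\widetilde O$ hides polylogarithmic factors in $k$, $n$ and $1/\varepsilon$.

**Theorem 1 (Leave-one-out inequality).** *Fix any $w_1,\dots,w_n\in\mathcal W$ and $b_1,\dots,b_n\in\mathcal U$. Let $\bar\pi_s$ be the distribution of the output of Algorithm 1 with index $s$, and let*
$$\mathrm{bias}=\sum_{s=1}^n\big(w_s[\bar\pi_s]-w_s[b_s]\big).$$
*Then $\|\mathrm{bias}\|_\infty\le\sqrt k\,\Gamma_n$ and $|\langle\nu,\mathrm{bias}\rangle|\le\Gamma_n$. If $\nu=0$, then also $\|\mathrm{bias}\|_\infty\le\sqrt n\,\Gamma_n$.*

The proof is in Appendices A and B. To use the theorem, insert the fresh cost $w$ into the library at a uniformly random position $s$. Let $g(x)$ be the output of Algorithm 1 on the library's predictions at $x$.

**Theorem 2.** *In the setting of Section 3, for every $x$, $a$ and $y$,*
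$$\Big|\mathbb E\big[w(a,y,g(x))-w(a,y,f(x))\big]\Big|\le\frac{\sqrt{\min\{k,n\}}\;\Gamma_n+1}{n}.$$
*Consequently, under every test distribution,*
$$\mathbb E\,\mathrm{cost}_w(g)\le\mathbb E\,\mathrm{cost}_w(f)+\widetilde O\Big(\min\Big\{\frac{\sqrt k}{T},\frac1{\sqrt T}\Big\}\Big).$$

*Proof.* By exchangeability, the list of $n$ pairs after insertion is independent of $s$. For $(a,y)\in\Omega$, the expectation therefore equals $\mathbb E\,\mathrm{bias}(a,y)/n$. Moving $y$ to the nearest grid point changes it by at most $1/N\le1/n$. ∎

The result is meaningful even for $k=1$. It says that models trained on $T$ random Lipschitz losses can be merged for a new loss with error $\widetilde O(1/T)$, although the family of losses is infinite-dimensional.

## 5. Fair Regression across the Frontier

We next turn from Lagrangians to constraints. Theorem 1 holds for arbitrary costs, so we can choose $w_s$ to be the cost that best separates $f_s$ from everything stacked on the other models. This converts a bound on a signed sum into a bound on a sum of distances.

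**Theorem 3.** *Fix any class $\mathcal F$ and any distribution of $(X,A,Y)$.*

*(a) For all $f_1,\dots,f_n\in\mathcal F$,*
$$\sum_{s=1}^n\mathrm{def}\big(f_s\mid\{f_t:t\ne s\}\big)\le\sqrt k\,\Gamma_n+O(1).$$
*Stacked predictors attaining this bound in expectation can be computed with $\mathrm{poly}(n,k,|\mathcal U|)$ time and examples.*

*(b) For every distribution over feasible requests and all $\varepsilon,\delta\in(0,1/2)$, there is a library of size $\widetilde O(\sqrt k/\varepsilon)\cdot\ln(1/\delta)$ whose stacked predictors $\varepsilon$-serve a $1-\delta$ fraction of the requests.*

There are $(1/\varepsilon)^{O(k)}$ essentially different requests, so part (b) covers all of them with $\widetilde O(k^{3/2}/\varepsilon)$ models. We can do better. The factor $\sqrt k$ is paid only when new models carry information about $(A,Y)$, and the total amount of such information is bounded.

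**Theorem 4.** *For every class $\mathcal F$, every distribution of $(X,A,Y)$ and every $\varepsilon\in(0,1/2)$, there is a library of size $\widetilde O(k/\varepsilon)$ whose stacked predictors $\varepsilon$-serve every feasible request. With $\widetilde O(k^2/\varepsilon)$ models, the violation is at most $\varepsilon$ in every group, however small the group is.*

Neither bound depends on the complexity of $\mathcal F$. Both theorems are proved in Appendix C.

## 6. Lower Bounds

The lower bounds need only the absolute loss, binary labels and the costs of Example 1. The combination rule may know the data distribution. The proofs are in Appendix D.

**Theorem 5.** *Let $k\ge192$ and $\ell(y,u)=|y-u|$. Each of the following holds for some finite class $\mathcal F$ and some data distribution with at most $k$ groups.*

*(a) Let $16\le T\le e^{k/200}$. There is a distribution over costs such that, for every library of $T$ models and all predictors $g_w$ stacked on it,*
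$$\mathbb E\Big[\mathrm{cost}_w(g_w)-\min_{f\in\mathcal F}\mathrm{cost}_w(f)\Big]=\Omega\Big(\min\Big\{\frac{\sqrt k}T,\frac1{\sqrt T}\Big\}\Big).$$

*(b) Let $e^{-k/200}\le\varepsilon\le1/64$. There is a distribution over feasible requests such that $\varepsilon$-serving half of them by stacking requires $\Omega(\min\{\sqrt k/\varepsilon,\,1/\varepsilon^2\})$ models.*

*(c) If only mixtures of library members are allowed, then $e^{\Omega(k)}$ models are needed to $\frac19$-serve all feasible requests. Equally many are needed to achieve expected excess cost below $1/8$ under some distribution over costs.*

Thus Theorem 2, and Theorem 3(b) for constant $\delta$ and $k\le1/\varepsilon^2$, are optimal up to logarithmic factors in these ranges. Theorem 4 has the optimal dependence on $\varepsilon$. Whether $\widetilde O(\sqrt k/\varepsilon)$ models suffice for every request remains open.

## A. Absorbing Random Noise

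Throughout this appendix, $(r_t)_{t\in P}$ is a family of at most $n$ vectors in $[-2,2]^\Omega$, each 2-Lipschitz in $y$. Write
$$r(\omega)=(r_t(\omega))_{t\in P}\quad(\omega\in\Omega),\qquad r(\nu)=(\langle\nu,r_t\rangle)_{t\in P}.$$
The first lemma applies outlier removal, in the spirit of Dunagan and Vempala (2004), at each resolution of the label.

**Lemma 1.** *Let $\tau\in(0,1)$ and $\kappa=\ln(1+4n)/\tau$. There is a symmetric $P\times P$ matrix $\Pi$ with $0\preceq\Pi\preceq I$ and $\Pi_{tt}\le\tau$ for all $t$, such that*
$$\|(I-\Pi)r(\omega)\|_2^2\le37k\kappa\quad(\omega\in\Omega),\qquad\|(I-\Pi)r(\nu)\|_2^2\le5\kappa.$$

*Proof.* Set $\Omega_{-1}=\emptyset$ and $E_{L+1}=P$. For $j=L,L-1,\dots,-1$, form the matrix $\Phi$ whose rows are indexed by $E_{j+1}$ and whose columns are $r(\nu)$ and $r(\omega)$ for $\omega\in\Omega_j$. While some row $\phi$ satisfies $\phi^\top(I+\Phi^\top\Phi)^{-1}\phi>\tau$, delete it. Let $E_j$ index the deleted rows, and let $\Phi_j$ be the remaining matrix.

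Each deletion multiplies $\det(I+\Phi^\top\Phi)$ by less than $1-\tau$. This determinant is always at least 1. Initially it is at most $(1+4n)^{|\Omega_j|+1}$, by Hadamard's inequality. Therefore
$$|E_j|\le(|\Omega_j|+1)\kappa\le3k2^j\kappa\quad(0\le j\le L),\qquad|E_{-1}|\le\kappa.$$

Let $\Pi$ be block diagonal, with the block
$$\Pi_j=\Phi_j(I+\Phi_j^\top\Phi_j)^{-1}\Phi_j^\top$$
on $E_{j+1}\setminus E_j$ and zero on $E_{-1}$. Then $0\preceq\Pi\preceq I$, and the stopping rule gives $\Pi_{tt}\le\tau$. The matrix $(I-\Pi_j)\Phi_j=\Phi_j(I+\Phi_j^\top\Phi_j)^{-1}$ has operator norm at most $1/2$. So $I-\Pi_j$ maps every column of $\Phi_j$ to a vector of length at most $1/2$.

The vector $r(\nu)$ is a column at all $L+2$ levels. Hence
$$\|(I-\Pi)r(\nu)\|_2^2\le(L+2)/4+4|E_{-1}|\le5\kappa.$$

Now fix $\omega\in\Omega$. Block $L$ contributes at most $1/4$ to $\|(I-\Pi)r(\omega)\|_2^2$. For $0\le j<L$, the Lipschitz property shows that $r(\omega)$ is entrywise within $2^{-j}$ of a column at level $j$. Block $j$ therefore contributes at most
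$$\Big(\tfrac12+2^{-j}\sqrt{|E_{j+1}|}\Big)^2\le\tfrac12+12k\kappa\,2^{-j}.$$
The remaining indices form $E_0$ and contribute at most $4|E_0|\le12k\kappa$. The total is at most $(L+1)/2+36k\kappa\le37k\kappa$. ∎

**Lemma 2.** *Let $\Lambda=2L+2$, and let $\sigma_t$ be independent uniform signs. Then*
$$\mathbb E\min_{h\in[-1,1]^P}\Big\|\sum_{t\in P}(\Lambda\sigma_t-h_t)r_t\Big\|=O\Big(\sqrt k\,\ln^3n\,\sqrt{\ln(kn)}\Big).$$
*If $\nu=0$, the same bound holds with $\sqrt n$ in place of $\sqrt k$.*

*Proof.* We use the standard bound
$$\mathbb E\max_{i\le m}|\langle\sigma,z_i\rangle|\le\sqrt{2\ln(2m)}\,\max_i\|z_i\|_2.\tag{3}$$
Apply Lemma 1 with $\tau=1/(8\Lambda^2\ln n)$, so that $\kappa=O(\ln^4n)$. Set $h=\Lambda\Pi\sigma$. Since $\sum_s\Pi_{ts}^2\le\Pi_{tt}\le\tau$, Hoeffding's inequality gives $\mathbb P[|h_t|>1]\le2n^{-4}$.

If some $|h_t|>1$, use $h=0$ instead. This event contributes at most $2n^{-3}\cdot2\Lambda n\sqrt k$ to the expectation. Otherwise the norm equals
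$$\Lambda\max\Big\{\max_{\omega\in\Omega}|\langle\sigma,(I-\Pi)r(\omega)\rangle|,\ \sqrt k\,|\langle\sigma,(I-\Pi)r(\nu)\rangle|\Big\}.$$
By Lemma 1 and (3), this quantity has expectation at most $\Lambda\sqrt{74k\kappa\ln(2|\Omega|+2)}$, which proves the first claim. For the second, take $h=0$ and use $\|r(\omega)\|_2\le2\sqrt n$ in (3). ∎

## B. Proof of Theorem 1

**A symmetric process.** Let $q=1/L$. Consider the loop of Algorithm 1 with no protected index, so that any $t\in P$ can enter a batch. Let $P_i$ and $\pi_t^i$ be its state after round $i$, and define
$$R_i=\sum_{t\in P_i}\big(w_t[b_t]-w_t[\pi_t^i]\big).$$
Every index survives all rounds with probability $(1-q)^L\ge1/4$. Conditioned on the survival of $s$, the process is exactly Algorithm 1 with index $s$. Hence
$$\mathbb E R_L=-(1-q)^L\,\mathrm{bias}.\tag{4}$$

**The expected residual contracts.** Condition on the state before round $i$. For $t\in P_{i-1}$, let $r_t=w_t[b_t]-w_t[\pi_t^{i-1}]$. These vectors satisfy the assumptions of Appendix A. Let $e_i=v-\sum_{t\in P_i}w_t[\pi_t^i]$ be the error left by the linear program. Then
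$$R_i=\sum_{t\in P_i}r_t-\frac{L-1}2\sum_{t\in B}r_t+e_i.$$
Since $(L-1)q=1-q$, taking expectations gives $\mathbb ER_i=\frac{1-q}2\,\mathbb ER_{i-1}+\mathbb Ee_i$. Using $\|R_0\|\le2n\sqrt k$ and $2^L\ge n$, we obtain
$$\|\mathbb ER_L\|\le2\sqrt k+2\max_i\mathbb E\|e_i\|.\tag{5}$$
When $\nu=0$, the first term can be replaced by 2.

**Bounding the error of the linear program.** For any $h\in[-1,1]^{P_i}$, the guesses
$$\tfrac{1-h_t}2\,\pi_t^{i-1}+\tfrac{1+h_t}2\,b_t$$
are valid distributions. They involve hidden predictions, but we use them only to bound the optimal value:
$$2\|e_i\|\le\min_h\Big\|(L-1)\sum_{t\in B}r_t-\sum_{t\in P_i}(1+h_t)r_t\Big\|.$$
Let $\theta$ range over the unit ball of the dual norm, and write $z_t=\langle\theta,r_t\rangle$. By the minimax theorem, the right-hand side equals
$$\max_\theta\Big[(L-1)\sum_{t\in B}z_t-2\sum_{t\in P_i}(z_t)_+\Big].$$
Put $\beta_t=\mathbf 1\{t\in B\}$ and $\psi(z)=(L-1)z+2z_+$. The bracket is $\sum_{t\in P_{i-1}}[\beta_t\psi(z_t)-2(z_t)_+]$. Moreover,
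$$q\psi(z)-2z_+=-(1-q)|z|\le-|z|/2.$$
Therefore
$$2\|e_i\|\le\max_\theta\sum_{t\in P_{i-1}}\Big[(\beta_t-q)\psi(z_t)-\tfrac12|z_t|\Big].$$

This is an offset process of the kind studied by Liang et al. (2015), with a linear offset. Let $\beta'$ be an independent copy of $\beta$. By Jensen's inequality and symmetry, replacing $\beta_t-q$ with $\sigma_t(\beta_t-\beta'_t)$ does not decrease the expected maximum.

We next use the contraction inequality of Meir and Zhang (2003). It states that if $|\phi_t(\theta)-\phi_t(\theta')|\le|\chi_t(\theta)-\chi_t(\theta')|$ for all $t,\theta,\theta'$, then for any function $c$,
$$\mathbb E\sup_\theta\Big[c(\theta)+\sum_t\sigma_t\phi_t(\theta)\Big]\le\mathbb E\sup_\theta\Big[c(\theta)+\sum_t\sigma_t\chi_t(\theta)\Big].$$
The function $(\beta_t-\beta_t')\psi$ is $(L+1)$-Lipschitz. Applying the inequality conditionally on $\beta,\beta'$, and then the minimax theorem again, gives
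$$2\,\mathbb E\|e_i\|\le\mathbb E\max_\theta\sum_t\Big[(L+1)\sigma_tz_t-\tfrac12|z_t|\Big]=\tfrac12\,\mathbb E\min_{h\in[-1,1]^{P_{i-1}}}\Big\|\sum_t(\Lambda\sigma_t-h_t)r_t\Big\|.$$
Lemma 2 bounds the last expression. With (4) and (5), this gives $\|\mathrm{bias}\|\le\sqrt k\,\Gamma_n$, which is equivalent to the first two claims. The second part of Lemma 2 gives the third claim. ∎

## C. Proofs of Theorems 3 and 4

Let $\xi\in\Omega$ be the pair $(A,Y)$ with $Y$ rounded to the nearest grid point. Rounding changes any difference $\mathrm{cost}_w(g)-\mathrm{cost}_w(f)$ by at most $1/N$, and so it changes a sum of $n$ such differences by at most 1.

**Proof of Theorem 3(a).** We work with rounded labels. Then $\mathcal W$ is a polytope in $[-1,1]^D$, where $D=|\Omega||\mathcal U|$. For each $s$, we run projected online gradient ascent over $\mathcal W$ for $J=Dn^2$ rounds, with iterates $w_s^j$.

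In round $j$, round the entries of $w_1^j,\dots,w_n^j$ down to multiples of $1/N$. This preserves the Lipschitz condition on the grid. Let $g_s^j$ be the predictor given by Algorithm 1 with these rounded costs and index $s$. It is stacked on $\{f_t:t\ne s\}$. Applying Theorem 1 at every $x$ gives
$$\sum_s\big(\mathrm{cost}_{w_s^j}(g_s^j)-\mathrm{cost}_{w_s^j}(f_s)\big)\le\sqrt k\,\Gamma_n+1.\tag{6}$$

Draw a fresh example, and give learner $s$ the gradient
$$z_s^j=\mathbf e_{(\xi,g_s^j(X))}-\mathbf e_{(\xi,f_s(X))}\in\mathbb R^D.$$
Its conditional mean $\bar z_s^j$ satisfies $\langle w,\bar z_s^j\rangle=\mathrm{cost}_w(g_s^j)-\mathrm{cost}_w(f_s)$ for every $w$.

The gradients have length at most $\sqrt2$, and $\mathcal W$ has radius at most $\sqrt D$. The regret is therefore $O(\sqrt{DJ})$ (Zinkevich, 2003). By orthogonality of martingale increments, $\mathbb E\|\sum_j(z_s^j-\bar z_s^j)\|_2\le\sqrt{2J}$. So the uniform mixture $g_s$ of $g_s^1,\dots,g_s^J$ satisfies
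$$\mathbb E\,d(g_s,f_s)=\mathbb E\max_{w\in\mathcal W}\frac1J\sum_j\langle w,\bar z_s^j\rangle\le\frac1J\sum_j\mathbb E\langle w_s^j,\bar z_s^j\rangle+O(1/n).$$
Summing over $s$ and applying (6) completes the proof. ∎

**Reduction to finitely many requests.** Let $\eta=\varepsilon/4$. Round each coordinate of a request up to a multiple of $\eta$, capping it at 1. This preserves feasibility and does not increase $\mathrm{OPT}$. There are $M\le(2+1/\eta)^{2k}$ feasible rounded requests. For each, fix a solution $Q\in\Delta(\mathcal F)$ with no violation and with loss within $\eta$ of optimal.

We say that $S$ *covers* $Q$ if $\mathrm{def}(Q\mid S)\le\eta$. By (1), a predictor stacked on $S$ then $\varepsilon$-serves every feasible request that rounds to the request of $Q$. Both remaining proofs repeatedly halve the uncovered set, as in Kane et al. (2017).

**Proof of Theorem 3(b).** Choose $n=\widetilde O(\sqrt k/\eta)$ so that the bound in part (a) is at most $n\eta/2$. The request distribution induces a distribution over the solutions $Q$. Draw $Q_1,\dots,Q_n$ independently from it, conditioned on being uncovered, and draw $f_t\sim Q_t$. By (2), exchangeability and part (a),
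$$\mathbb E\,\mathrm{def}(Q_n\mid\{f_1,\dots,f_{n-1}\})\le\mathbb E\,\mathrm{def}(f_n\mid\{f_1,\dots,f_{n-1}\})\le\eta/2.$$
By Markov's inequality, some realization of $f_1,\dots,f_{n-1}$ covers at least half of the uncovered probability mass. Add these models to the library, and repeat $\lceil\log_2(1/\delta)\rceil$ times. ∎

For Theorem 4 we need a version of part (a) that accounts for what the current library already reveals.

**Lemma 3.** *Let $S$ be a library and let $f_1,\dots,f_n\in\mathcal F$. Let $\mathcal I$ be the conditional mutual information between $\xi$ and $(f_1(X),\dots,f_n(X))$ given $S(X)$. Then*
$$\sum_s\mathrm{def}\big(f_s\mid S\cup\{f_t:t\ne s\}\big)\le\Gamma_n\big(1+\sqrt{2k\mathcal I}\big)+1.$$

*Proof.* The predictors stacked on a library form a compact convex set, and so does $\mathcal W$ in the uniform norm. By the minimax theorem, there is a cost $w_s$ such that the $s$-th term is at most $\mathrm{cost}_{w_s}(g)-\mathrm{cost}_{w_s}(f_s)$ for every $g$ stacked on $S\cup\{f_t:t\ne s\}$.

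Let $\nu_X$ be the conditional distribution of $\xi$ given $S(X)$. Let $\nu'_X$ be its conditional distribution given $S(X)$ and all the $f_t(X)$. At each $x$, run Algorithm 1 with the costs $w_1,\dots,w_n$ and the vector $\nu_x$. The predictor obtained with index $s$ is stacked on the required library. The vector $\mathrm{bias}_X$ of Theorem 1 is a function of $S(X)$ and the $f_t(X)$. So the sum in the lemma is at most 1 plus
$$\mathbb E\,\mathrm{bias}_X(\xi)=\mathbb E\langle\nu_X,\mathrm{bias}_X\rangle+\mathbb E\langle\nu'_X-\nu_X,\mathrm{bias}_X\rangle\le\Gamma_n+\sqrt k\,\Gamma_n\,\mathbb E\|\nu_X'-\nu_X\|_1.$$
By Pinsker's and Jensen's inequalities, the last expectation is at most $\sqrt{2\mathcal I}$. ∎

**Proof of Theorem 4.** Choose $n=\widetilde O(1/\eta)$ with $3\Gamma_n+1\le n\eta/2$, and start from $S=\emptyset$. While some solution is uncovered, take one of two steps.

*Case I: some $f_1,\dots,f_n\in\mathcal F$ have $\mathcal I\ge1/k$.* Add them to $S$. The conditional entropy of $\xi$ given $S(X)$ falls by at least $1/k$. This entropy never increases and starts at no more than $\ln|\Omega|$. So the case occurs at most $k\ln|\Omega|$ times.

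*Case II: all choices of $f_1,\dots,f_n$ have $\mathcal I<1/k$.* The bound in Lemma 3 is then at most $n\eta/2$ for every choice. Draw $Q_1,\dots,Q_n$ independently and uniformly from the uncovered solutions, and draw $f_t\sim Q_t$. As in the proof of Theorem 3(b), adding some realization of $f_1,\dots,f_{n-1}$ to $S$ covers at least half of the uncovered solutions. So the case occurs at most $\log_2M+1$ times.

The final library covers all $M$ solutions, and its size is at most
$$n\,(k\ln|\Omega|+\log_2M+1)=\widetilde O(k/\varepsilon).$$

For the second claim, keep the same $M$ solutions. Cover them to accuracy $\eta/k$ under the distribution in which $A$ is uniform over the nonempty groups and the law of $(X,Y)$ given $A$ is unchanged. This takes $\widetilde O(k^2/\varepsilon)$ models. For every cost and every group, the conditional expectations under the stacked predictor and under $Q$ then differ by at most $\eta$. Under the original distribution, the loss is at most $\mathrm{OPT}(\zeta)+2\eta$, and each violation is at most $3\eta$. ∎

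## D. Proof of Theorem 5

**A common construction.** Let $m:\mathcal X\to\mathbb R^D$ satisfy $\|m(x)\|_1\le1$. Given $X=x$, draw an index $J\in[D]$ and a sign $V$ such that $\mathbb E[V\mathbf e_J\mid X=x]=m(x)$. Draw $Y$ uniformly from $\{0,1\}$, independently, and let $A=(J,V,Y)$. This uses $4D$ groups.

For $\theta\in[-1,1]^D$, let $w_\theta$ be the absolute loss with group weights
$$W_A=\tfrac12\big(1+V\theta_J(1-2Y)\big)\in[0,1].$$
Averaging over $Y$, $J$ and $V$ gives, for all $u\in[0,1]$,
$$\mathbb E[w_\theta(A,Y,u)\mid X=x]=\tfrac14+\tfrac14(2u-1)\langle\theta,m(x)\rangle.\tag{7}$$

For $f\in\mathcal F$, let $\zeta(f)$ be the feasible request with BGL bounds $\mathrm{loss}_a(f)$ and no SP constraints. Since the weights lie in $[0,1]$,
$$g\text{ $\varepsilon$-serves }\zeta(f)\quad\Longrightarrow\quad\mathrm{cost}_{w_\theta}(g)\le\mathrm{cost}_{w_\theta}(f)+\varepsilon\ \text{ for all }\theta.\tag{8}$$

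**The instance for (a) and (b).** Let $c\ge16$ be a power of two, and let $H$ be a $c\times c$ Hadamard matrix with columns $H_t$. Let $r\le e^{c/8}$. A Hamming ball of radius $c/4$ contains at most an $e^{-c/8}$ fraction of $\{0,1\}^c$. We can therefore greedily choose words $z_1,\dots,z_r$ with pairwise distances at least $c/4$.

Let $X=(i,\sigma)$ be uniform on $[r]\times\{\pm1\}^c$, let $D=3c$, and set
$$m(i,\sigma)=\tfrac12\Big(\frac{H\sigma}{c^{3/2}},\ \frac{z_i}c,\ \frac{\mathbf 1-z_i}c\Big).$$
We have $\|m\|_1\le1$ because $\|H\sigma\|_2=c$. For $(s,t)\in[r]\times[c]$, define
$$\theta_{s,t}=(H_t,\ \mathbf 1-z_s,\ z_s),\qquad f_{s,t}(i,\sigma)=\mathbf 1\{i=s,\ \sigma_t=-1\},$$
and let $\mathcal F$ consist of these $rc$ predictors. Then
$$\langle\theta_{s,t},m(i,\sigma)\rangle=\tfrac12\Big(\frac{\sigma_t}{\sqrt c}+\frac{\|z_s-z_i\|_1}c\Big).$$
This is nonnegative when $i\ne s$, and it has the sign of $\sigma_t$ when $i=s$. By (7), $f_{s,t}$ minimizes the cost for $\theta_{s,t}$ among all predictors. In particular, no excess cost is negative.

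Suppose the library omits $f_{s,t}$. Given $i=s$, its outputs are independent of $\sigma_t$, so every stacked predictor has conditional cost $1/4$. The predictor $f_{s,t}$ has conditional cost $1/4-1/(8\sqrt c)$. The excess cost is therefore at least
$$\frac1{8r\sqrt c}.\tag{9}$$

**Part (a).** Let $c$ be the largest power of two not exceeding $\min\{k/12,T\}$, and let $r=\lceil2T/c\rceil\le3T/c$. If $c>k/24$, then $r\le T\le e^{c/8}$. Otherwise $c>T/2$, and $r\le4\le e^{c/8}$.

Draw $(s,t)$ uniformly. The library omits $f_{s,t}$ with probability at least $1/2$. By (9), the expected excess cost is at least $\sqrt c/(48T)$, as claimed.

**Part (b).** Let $c$ be the largest power of two not exceeding $\min\{k/12,\,1/(256\varepsilon^2)\}$, and let $r=\lfloor1/(16\varepsilon\sqrt c)\rfloor\ge1$. If $c>k/24$, then $r\le1/\varepsilon\le e^{c/8}$. Otherwise $r=1$.

The quantity (9) exceeds $\varepsilon$. By (8), a library that $\varepsilon$-serves $\zeta(f_{s,t})$ must contain $f_{s,t}$. Serving half of these requests therefore takes at least $rc/2\ge\sqrt c/(64\varepsilon)$ models.

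**Part (c).** Let $D=\lfloor k/4\rfloor$, let $X$ be uniform on $[D]$, let $m(x)=\mathbf e_x$, and let $\mathcal F=\{0,1\}^{[D]}$. Draw $\theta$ uniformly from $\{\pm1\}^D$. By (7), the best member of $\mathcal F$ has cost 0.

The best mixture of a library is no better than its best member. By (3) and (7), for a library of size $T$ this has expected cost at least
$$\tfrac14-\tfrac14\sqrt{2\ln(2T)/D},$$
which is at least $1/8$ whenever $2T\le e^{D/8}$. This proves the claim about costs. The claim about requests follows from (8). ∎
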